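# The Price of Worst-Case Consistency: Tight Bounds on Forward and Backward Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case consistency regularization trains a model on the largest of $K$ losses obtained by augmenting each unlabeled sample. The MaxMatch algorithm reaches an $\epsilon$-stationary point of this objective with $O(K\epsilon^{-4})$ forward and $O(\epsilon^{-4})$ backward passes, whereas $O(\epsilon^{-3})$ passes suffice when the losses are averaged. We determine how much of this gap is inherent. For $n$ samples and $K\ge2$, the optimal number of forward passes is $\Theta(K\min\{n,\epsilon^{-2}\}\epsilon^{-2})$, even though every loss is smooth and can be queried separately. Two augmentations therefore remove the entire benefit of variance reduction. Backward passes behave differently: on large datasets their optimal number is $\min\{K\epsilon^{-3},\epsilon^{-4}\}$ up to one logarithm, and the first term is attained by a new algorithm. Both lower bounds hold for all randomized black-box algorithms.

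## 1 Introduction

Consistency regularization exploits unlabeled data by asking a model to predict the same label on a sample and on its augmented versions. FixMatch [2] uses one strong augmentation per sample, and ReMixMatch [3] averages over several. In MaxMatch, Jiang et al. [1] keep only the least consistent of $K$ augmentations. This gives an objective of the form

$$\phi(\theta)=\frac1n\sum_{i=1}^n\max_{j\in[K]}\ell_{ij}(\theta).\tag{1}$$

Their convergence theorem gives $O(\epsilon^{-4})$ iterations, each with $K$ forward passes and one backward pass per sample. They name the additional forward passes as a limitation of the method.

It has remained unclear whether this cost belongs to the algorithm or to the objective. If the maximum in (1) is replaced by a mean, variance reduction needs only $O(\epsilon^{-3})$ passes, with no dependence on $K$ [9]. Since each $\ell_{ij}$ is smooth, one could hope to get close to this rate by smoothing the maximum, tracking dual weights, or remembering which augmentations were hard.

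We show that no such method can lower the order of the worst-case number of forward passes, but that most backward passes can be avoided. The table gives the rates for $n\ge\epsilon^{-2}$. The two entries in its last row are attained by different algorithms.

| | Forward passes | Backward passes |
|---|---|---|
| Mean, or $K=1$ [9] | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| Maximum, MaxMatch [1] | $O(K\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| Maximum, optimal (this paper) | $\Theta(K\epsilon^{-4})$ | $\widetilde\Theta(\min\{K\epsilon^{-3},\epsilon^{-4}\})$ |

Our contributions are as follows.

- We determine the forward complexity of (1) up to a universal constant. MaxMatch is optimal on large datasets, and a full-batch method is optimal on small ones.
- We prove a lower bound on backward passes that holds for an arbitrarily large, dimension-independent budget of forward passes.
- We match this bound up to a logarithm. The new algorithm uses gradients only to find a subspace, and optimizes inside it using loss values.

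## 2 Related Work

### 2.1 Consistency Regularization

The maximum over several augmentations also appears in MaxUp [4] for supervised learning. Wei et al. [5] show that minimizers of a worst-case consistency objective are accurate under an expansion assumption. These works study what the maximum achieves, while we study what it costs.

### 2.2 Complexity of Finding Stationary Points

Objective (1) is a basic case of stochastic composite optimization, where each sample contributes a convex function of a smooth map [6], [8]. Davis and Drusvyatskiy [6] proved the rate $O(\epsilon^{-4})$. They asked whether the improvements known for smooth problems, such as those from finite-sum structure, extend to the nonsmooth weakly convex setting. Theorem 1 answers the finite-sum question negatively for the composite class, already with a two-dimensional inner map.

For smooth objectives, tight bounds are known for exact gradients [10], stochastic gradients [11], and individually smooth finite sums [12]. The case $K=1$ of Theorem 2 is close to [12], and our contribution there is the dependence on $K$. Li and Pan [13] determine the complexity of general weakly convex functions. Song and Xu [14] prove lower bounds for general nonconvex–concave problems. These bounds do not transfer to (1), which is a smaller class with a stronger oracle: for bounded $n$ and $K$, it can be solved with $O(\epsilon^{-2})$ passes.

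Zhang and Xiao [15] count values and Jacobians separately for a convex function *of an average*. That is a different problem from the average of maxima in (1). Carmon et al. [16] study a single maximum of convex losses.

We borrow several ideas. Chains of hidden random directions come from [17], [10], and a smooth surrogate for the current position in a chain from [11]. Hiding the informative loss at a random index is used in [16]. Our algorithms use reference points as in [18], [19]. Lemma 2 is a bound of a type known from Nyström approximation [20], and its proof is inspired by the analysis of randomly pivoted Cholesky [21].

## 3 Model Formulation

### 3.1 Passes and Stationary Points

An *instance* consists of positive losses $\ell_{ij}$ on a Euclidean space of any dimension. Each loss is $L$-Lipschitz and $\kappa$-gradient Lipschitz, and $\phi(0)-\inf\phi\le\Delta$. As in [1], [6], we measure stationarity by the Moreau envelope.

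**Definition 1 (Stationarity).** Let $\phi_{1/2\kappa}(\theta)=\min_{\theta'}\{\phi(\theta')+\kappa\|\theta'-\theta\|^2\}$, with minimizer $\hat\theta$. The point $\theta$ is *$\epsilon$-stationary* if

$$\|\nabla\phi_{1/2\kappa}(\theta)\|=2\kappa\|\theta-\hat\theta\|\le\epsilon .$$

**Definition 2 (Complexity).** A *forward pass* at a chosen triple $(\theta,i,j)$ returns $\ell_{ij}(\theta)$. It may be followed by a *backward pass*, which returns $\nabla\ell_{ij}(\theta)$. Arithmetic is exact and free.

A randomized algorithm is *successful* if it outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance, within finite budgets of passes that do not depend on the dimension. Let $\mathsf F$ and $\mathsf B$ be the smallest forward and backward budgets of successful algorithms.

Throughout, we write

$$R=\frac L\epsilon,\qquad S=\frac{\kappa\Delta}{\epsilon^2},\qquad\text{and assume}\qquad C_0R\le S\le R^2,\tag{2}$$

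where $C_0$ is a large universal constant. Thus $\kappa\Delta\le L^2$ and $\epsilon$ is sufficiently small. The letters $c$ and $C$ also denote universal constants.

**Fact 1 (Known upper bounds).** MaxMatch with batch size one is the stochastic subgradient method. It succeeds with $O(KR^2S)$ forward and $O(R^2S)$ backward passes [6], [1]. The full-batch prox-linear method succeeds with $O(KnS)$ passes [7]. The latter bound also follows from Lemma 1 below.

### 3.2 Lower Bound for Forward Passes

**Theorem 1 (Forward complexity).** If $K\ge2$ and $\min\{n,R^2\}\ge C_0\log K$, then

$$\mathsf F=\Theta\!\left(K\cdot\min\Big\{n,\frac{L^2}{\epsilon^2}\Big\}\cdot\frac{\kappa\Delta}{\epsilon^2}\right).$$

The lower bound holds even if each forward pass reveals the germ of $\ell_{ij}$ at $\theta$, and hence all derivatives that exist there. It also holds if the maximum in (1) is replaced by the expected maximum over $K$ independently drawn transformations.

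**Remark 1.** Over a step of length $\epsilon/\kappa$, a smooth loss can deviate from its linearization by order $\epsilon^2/\kappa$. Its gradient changes by at most $\epsilon$, which is why variance reduction works for a mean. Among nearly tied losses, however, the deviation can change the winner, and the selected gradient then changes by order $L$.

Our instance has order $S$ stages. At each stage every sample receives a new secret winner, and the next stage stays hidden until a constant fraction of the winners has been found. The proof is in Appendix B.

### 3.3 Lower Bound for Backward Passes

**Theorem 2 (Backward lower bound).** If $K\ge1$ and $n\ge R^2$, then

$$\mathsf B=\Omega\!\left(\min\Big\{K,\frac L\epsilon\Big\}\cdot\frac{L\kappa\Delta}{\epsilon^3}\right).$$

**Remark 2.** Loss values reveal the winners, so this bound needs a different obstacle. A gradient of length $L$ needs about $R$ steps to turn in a new direction. With $K$ losses, the objective can present $K$ new directions in that time, and each can be spread over $R^2$ samples. The proof is in Appendix C.

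## 4 Optimization

We now show that Theorem 2 is tight. Set $r_0=\epsilon/(100\kappa)$ and $N=\lceil10^4S\rceil$, and define the convex model

$$M_\theta(v)=\frac1n\sum_i\max_j\big\{\ell_{ij}(\theta)+\langle\nabla\ell_{ij}(\theta),v\rangle\big\}.$$

**Lemma 1.** Let $\theta_0=0$ and $\theta_{t+1}=\theta_t+v_t$, where $\|v_t\|\le r_0$ and

$$\mathbb E\Big[M_{\theta_t}(v_t)-\min_{\|v\|\le r_0}M_{\theta_t}(v)\Big]\le\frac{\epsilon r_0}{20}.\tag{3}$$

Then a uniformly chosen point among $\theta_0,\dots,\theta_{N-1}$ is $\epsilon$-stationary with probability at least $0.74$.

A running gradient estimate is invalidated whenever the winners change. We instead maintain a subspace that nearly contains the averaged gradient *for every choice of winners*. The next lemma provides this uniformity.

**Lemma 2.** Let $a$ be a random vector with $\|a\|\le\alpha$, and let $\Sigma=\mathbb E\,aa^\top$. Let $\Pi$ project onto the orthogonal complement of $m\ge3$ independent copies of $a$. Then $\mathbb E\|\Pi\Sigma\Pi\|\le C\alpha^2(\log m)/m$.

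Let $H=\lceil\log_2R\rceil$ and $t_k=2^k\lfloor t/2^k\rfloor$. Decompose $\nabla\ell_{ij}(\theta_t)=\sum_{k=0}^HD^k_{ij}$, where

$$D^H_{ij}=\nabla\ell_{ij}(\theta_{t_H}),\qquad D^k_{ij}=\nabla\ell_{ij}(\theta_{t_k})-\nabla\ell_{ij}(\theta_{t_{k+1}})\quad(k<H).$$

The array $D^k$ changes only when $2^k$ divides $t$. For a large constant $C'$, put $m_k=\lceil C'K2^{(3k+H)/2}\log(KR)\rceil$.

**Algorithm 1 (Subspace training).** Start from $\theta_0=0$. For $t=0,\dots,N-1$:

1. For each $k\le H$ with $2^k\mid t$, draw $m_k$ uniform pairs $(i,j)$. Replace $V^k$ by the span of their vectors $D^k_{ij}$.
2. Approximately minimize $M_{\theta_t}$ over the ball of radius $r_0$ in $V=\sum_kV^k$. Use $O(R^2)$ stochastic subgradient steps, computing derivatives within $V$ by difference quotients.
3. Add the resulting vector to $\theta_t$ to obtain $\theta_{t+1}$.

Output a uniformly chosen point among $\theta_0,\dots,\theta_{N-1}$.

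**Theorem 3 (Saving backward passes).**

(a) Algorithm 1 succeeds with $O(KRS\log(KR))$ backward and $O(KR^4S\log(KR))$ forward passes.

(b) If $nK\le R^3$, there is a successful algorithm with $O((nK)^{2/3}S)$ backward and $O(KR^2S)$ forward passes.

*Proof sketch.* We have $\|D^k_{ij}\|\le2^k\epsilon$. By Lemma 2, moving orthogonally to $V$ changes the model at an expected rate of at most $\epsilon/40$, whichever losses win. Restricting the step to $V$ therefore preserves (3). Part (b) stores all gradients and corrects them at random times. Appendix D gives the complete proofs, including those of the lemmas. ∎

**Corollary 1.** If $n\ge R^2$, then Theorem 2, Theorem 3(a) and Fact 1 give

$$c\min\{K,R\}\,RS\;\le\;\mathsf B\;\le\;C\min\{K\log R,\,R\}\,RS .$$

## 5 Instantiation for Semi-Supervised Learning

The objective of [1] has the form (1). Let $i$ index a pair consisting of a labeled and an unlabeled sample. Let $\ell_{ij}$ be the supervised loss of the first plus the weighted $j$-th consistency loss of the second. One evaluation then costs a constant number of network passes.

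Conversely, every instance is a consistency objective. Take two classes and one labeled sample with constant loss. On clean unlabeled inputs, let the model predict $(1,0)$. On the $j$-th augmentation of sample $i$, let it predict $(e^{-\ell_{ij}(\theta)},\,1-e^{-\ell_{ij}(\theta)})$. The cross-entropy consistency loss is exactly $\ell_{ij}$.

The targets are fixed and fully confident, so pseudo-labeling, thresholding and stopping gradients have no effect on this example. The lower bounds therefore cover those variants as well. They treat the model as a black box, and do not rule out faster methods for a particular architecture.

## 6 Conclusion

On large datasets, replacing a mean of $K\ge2$ smooth losses by their maximum multiplies the optimal number of forward passes by $\Theta(KL/\epsilon)$. It multiplies the optimal number of backward passes by $\min\{K,L/\epsilon\}$, up to a logarithm. We have not determined whether one algorithm can attain both optima, or treated the regime $\kappa\Delta>L^2$.

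## Appendix A: Preliminaries

Both lower bounds use the same chain of stages, with different gadgets inside a stage.

### A.1 Building Blocks

Fix smooth nonincreasing functions $p,q,h:[0,\infty)\to[0,\infty)$, each constant near $0$, such that:

- $p=1$ on $[0,\frac18]$ and $p=0$ on $[\frac14,\infty)$;
- $q\le1$, $q'\le-1$ on $[\frac18,\frac14]$, and $q=0$ on $[\frac12,\infty)$;
- $h'\le-2$ on $[\frac14,4]$ and $h=0$ on $[5,\infty)$.

Fix a smooth bounded function $\chi$ with $\chi(x)=x$ on $[-1,1]$ and $|\chi'|\le1$, and put $\chi_r(x)=r\chi(x/r)$. Let $\psi_r(z)$ equal $\|z\|^2/2$ for $\|z\|\le r$, and $r\|z\|-r^2/2$ otherwise.

A smooth function $F$ is *$(M,\Lambda)$-regular* if $|F|\le M$, $\|\nabla F\|\le M/\Lambda$ and $\|\nabla^2F\|\le M/\Lambda^2$. For variable blocks $w_1,\dots,w_T$ and unit vectors $u_t$, define

$$d_t=\|w_t/\Lambda-u_t\|,\qquad b_t=p(d_1)\cdots p(d_{t-1})\,(1-p(d_t)).$$

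Then $b_t\ge0$ and $\sum_tb_t\le1$. These weights select the first unfinished stage.

**Lemma 3.** If $F_1,\dots,F_T$ are $(M,\Lambda)$-regular functions of $w$ and possibly other variables, then $\sum_tb_tF_t$ is $(CM,\Lambda)$-regular.

*Proof.* Rescale so that $M=\Lambda=1$, and write $p_s=p(d_s)$. The nonnegative functions $p_s$ and $1-p_s$ have bounded Hessians, so $\|\nabla p_s\|^2\le Cp_s(1-p_s)$.

Let $P_s=\prod_{l<s}p_l$, and for $k<s$ let $P_{ks}=\prod_{l<s,\,l\ne k}p_l$. Telescoping gives

$$\sum_t\Big|\frac{\partial b_t}{\partial p_s}\Big|\le2P_s,\qquad\sum_t\Big|\frac{\partial^2b_t}{\partial p_k\partial p_s}\Big|\le2P_{ks}.\tag{4}$$

First consider $B=\sum_t\alpha_tb_t$ with constants $|\alpha_t|\le1$. We have $\|\nabla B\|^2\le C\sum_sP_s(1-p_s)\le C$. Since $B$ is affine in each $p_s$, the block-diagonal part of its Hessian has norm at most $C$. The remaining part has squared Frobenius norm at most

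$$C\sum_{k<s}P_{ks}^2\,p_k(1-p_k)(1-p_s)=C\sum_sb_s\sum_{k<s}P_{ks}(1-p_k)\le C.$$

Here the inner sum is at most one, because it is the probability of exactly one failure in independent trials.

For general $F_t$, apply the product rule. At any given point, use the bounds just proved with $\alpha_t$ equal to the values or the directional derivatives of $F_t$. ∎

**Lemma 4.** Let $e$ be a uniform unit vector in $\mathbb R^D$, and let $Q<D$. Suppose that $y_1,\dots,y_Q$ are chosen adaptively, with $y_k$ depending on $e$ only through $\langle e,y_l\rangle$ for $l<k$. Then

$$\Pr\big[\exists k:\ |\langle e,y_k\rangle|>\|y_k\|/2\big]\le\frac{4Q}{D-Q}.$$

*Proof.* Orthonormalize the $y_k$ successively to obtain $o_k$, adding a new basis vector by a fixed rule when $y_k$ is linearly dependent on the previous ones. Given $\langle e,o_l\rangle$ for $l<k$, the vector $o_k$ is determined and the remaining component of $e$ is rotation invariant. Hence $\mathbb E\langle e,o_k\rangle^2\le1/(D-Q)$. The event implies $\sum_k\langle e,o_k\rangle^2>1/4$, and Markov's inequality applies. ∎

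Note that $|\langle e,y\rangle|\le\|y\|/2$ implies $\|\alpha y-e\|^2\ge3/4$ for every scalar $\alpha$.

### A.2 The Chain

A *gadget* specifies a scale $\Lambda\ge1$ and smooth functions $g_{ij}(z)$, $a_{tij}(z)$ and $G_t(z)\in[0,1]$, for $i\in[m]$ and $t\in[T]$. With $w_t,u_t\in\mathbb R^D$, define

$$\tilde\ell_{ij}(w,z)=\Lambda\sum_t\big(\psi_1(w_t/\Lambda)-Aq(d_t)\big)+\psi_r(z)+g_{ij}(z)+\sum_tb_t\big(a_{tij}(z)-\Lambda G_t(z)h(d_t)\big),\tag{5}$$

and let $\tilde\phi=\frac1m\sum_i\max_j\tilde\ell_{ij}$. The last term pulls $w_t$ toward $\Lambda u_t$ only when the gate $G_t$ is nonzero.

We call a one-sided directional derivative a *slope*. The slope of a maximum is at most the largest slope of its members. A point is *flat* for a function if the slope in every direction $v$ is at least $-\delta\|v\|$, where $\delta=1/100$.

For an array $X$, write $[X]=\frac1m\sum_i\max_j|X_{ij}|$. We require the following two properties, for a universal constant $C_1\ge1$ and $r=(2+\|h\|_\infty)C_1\Lambda$.

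**(G1)** For all $t$, $z$ and unit vectors $v$,

$$[g]+[a_t]\le C_1(\Lambda+\|z\|),\qquad[\partial_vg]+[\partial_va_t]+\Lambda|\partial_vG_t|\le C_1\Lambda .$$

**(G2)** For all $t$ and $\eta\ge0$, we have $G_t(z)=1$ whenever $\|z\|<r$ and $z$ is flat for

$$\tfrac12\|z\|^2+\frac1m\sum_i\max_j(g_{ij}+a_{tij})-\eta G_t .\tag{6}$$

**Lemma 5.** Under (G1) and (G2), if $A$ is a sufficiently large constant, then $\tilde\phi(0)-\inf\tilde\phi\le C\Lambda T$, and every flat point of $\tilde\phi$ has $d_T<1/8$.

*Proof.* By (G1), $\tilde\phi(0)\le C_1\Lambda$ and

$$\tilde\phi\ge-A\Lambda T-C\Lambda+\psi_r(z)-C_1\|z\|.$$

Since $r\ge C_1$, the last two terms sum to at least $-C_1^2/2$. This proves the first claim.

Now consider a flat point. If $\|z\|\ge r$, moving $z$ toward the origin at unit speed has slope at most $-r+(1+\|h\|_\infty)C_1\Lambda\le-1$. Therefore $\|z\|<r$, and $[a_t]\le C\Lambda$ with $C$ independent of $A$.

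Suppose that $d_s\in[\frac18,\frac14]$. Move $w_s$ toward $\Lambda u_s$ at unit speed. By (4), $\sum_t|\dot b_t|\le C/\Lambda$, so the slope is at most $C-A$. For large $A$ this is impossible. Hence no $d_s$ lies in this interval.

If some $d_t$ exceeds $1/4$, take the first such $t$. Locally $b_t=1$ and all other weights vanish. Property (G2), with $\eta=\Lambda h(d_t)$, gives $G_t(z)=1$. Move $w_t$ toward $\Lambda u_t$ at unit speed. The $q$-term has nonpositive slope, and there are two cases.

- If $d_t\le4$, the total slope is at most $1+h'(d_t)\le-1$.
- If $d_t>4$, the $h$-term has nonpositive slope, and the $\psi_1$-term has slope at most $(1-\|w_t/\Lambda\|)/d_t\le(2-d_t)/d_t<-1/2$.

Both cases contradict flatness. ∎

### A.3 Rescaling

**Lemma 6.** Assume in addition that the $\tilde\ell_{ij}$ are bounded below, $C_2(\sqrt m+\sqrt T)$-Lipschitz and $C_2\mu$-gradient Lipschitz, where $\mu\ge1$ and $C_2\ge1$ is universal. Suppose that, for a small enough constant $c$,

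$$m\le\min\{n,cR^2\},\qquad T\le cS/(\mu\Lambda).$$

Then (5) can be rescaled to an instance whose $\epsilon$-stationary points all have $d_T<1/2$. Each pass on this instance can be simulated by at most one pass of the same kind on (5).

*Proof.* Put $\gamma=200\epsilon$ and $\lambda=C_2\mu\gamma/\kappa$. Use the losses $\gamma\lambda\tilde\ell_{ij}(\theta/\lambda)$, plus a common constant that makes them positive. Copy each sample $\lfloor n/m\rfloor$ times, and give the remaining samples constant losses. Up to an additive constant, $\phi(\theta)=\nu\gamma\lambda\tilde\phi(\theta/\lambda)$ with $\nu\in[\frac12,1]$.

The gradients are $\kappa$-Lipschitz. The losses are $L$-Lipschitz because $m\le cR^2$ and $T\le cS\le cR^2$. The initial gap is at most $C\epsilon^2\mu\Lambda T/\kappa\le\Delta$.

Let $\theta$ be $\epsilon$-stationary. By optimality of $\hat\theta$, all slopes of $\phi$ at $\hat\theta$ in unit directions are at least $-\epsilon$. Thus $\hat\theta/\lambda$ is flat for $\tilde\phi$. Also $\|\theta-\hat\theta\|/\lambda\le1/400$, so Lemma 5 gives the claim. ∎

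## Appendix B: Proof of Theorem 1

The upper bound is Fact 1. For the lower bound, take $m=\min\{n,\lfloor cR^2\rfloor\}$, $T=\lfloor cS\rfloor$ and $K_0=\lfloor K/2\rfloor$. Index transformations by $j=(\alpha,s)\in[K_0]\times\{\pm1\}$, repeating one if $K$ is odd.

### B.1 The Gadget

Let $\Lambda=1$ and $z\in\mathbb R^m$. Draw all unit vectors $u_t$ and all pairs $(J_{ti},\sigma_{ti})\in[K_0]\times\{\pm1\}$ independently and uniformly. Put $c_t=(\sigma_{ti})_i/\sqrt m$ and

$$g_{i,(\alpha,s)}=-5s\sqrt m\,\chi_{r\sqrt m}(z_i),\qquad a_{tij}=10\cdot\mathbb I[j=(J_{ti},\sigma_{ti})],\qquad G_t=p(\|z-c_t\|).$$

We have $[g]\le5\|z\|$, $[\partial_vg]\le5$, $[a_t]\le10$ and $\|\nabla G_t\|\le C$. So (G1) holds with $C_1$ independent of $r$.

Each $g_{ij}$ is bounded and $5\sqrt m$-Lipschitz, with Hessian norm at most $C$. Each $a_{tij}-G_th(d_t)$ is $(C,1)$-regular. By Lemma 3, the regularity assumptions of Lemma 6 hold with $\mu=1$.

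To prove (G2), let $x_i=\sqrt m\,\sigma_{ti}z_i$. For $\|z\|<r$, the value of $g_{ij}+a_{tij}$ is

- $5(2-x_i)$ for the secret transformation;
- $5x_i$ for transformations with $s=-\sigma_{ti}$;
- $-5x_i$ for all others.

The maximum is $5+5|x_i-1|$. In the direction $v=c_t-z$ we have $\dot x_i=1-x_i$, so the slope of this maximum is at most $-|x_i-1|$. These bounds average to $-\|v\|_1/\sqrt m$. The gate term has nonpositive slope, and the quadratic term has slope

$$\langle z,v\rangle=-\|v\|^2+\langle c_t,v\rangle\le-\|v\|^2+\|v\|_1/\sqrt m .$$

The slope of (6) is therefore at most $-\|v\|^2$. Flatness gives $\|v\|\le\delta$, and so $G_t(z)=1$.

*Resampled transformations.* Replace the maximum by the expected maximum over $K$ independent uniform draws from the $2K_0$ transformations. If $x_i<1$, the secret transformation is drawn with probability at least $1-1/e>0.6$, and then it wins. If $x_i>1$, a transformation with $s=-\sigma_{ti}$ is drawn with probability at least $3/4$, and then it wins.

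On these events the slope is $-5|x_i-1|$, and otherwise it is at most $5|x_i-1|$. The expected slope is again at most $-|x_i-1|$, so (G2) holds. All other estimates in Appendix A hold for each draw separately.

### B.2 Counting Passes

Consider an algorithm with $Q$ queries, counting its output as the last query. Each query returns a germ, so backward passes add no information.

We run the algorithm against a simulator that proceeds through stages $t=1,\dots,T$. In stage $t$, it answers using (5) with $G_t$ replaced by zero, and with $p(d_s)$ and $q(d_s)$ replaced by zero for all $s\ge t$. When a query has $\|z-c_t\|\le1/4$, the simulator answers with $G_t$ restored, discloses all secrets with index $t$, and ends the stage. After stage $T$ it answers truthfully.

Let $\mathcal E$ be the event that a query in some stage $t$ has $d_s\le1/2$ for some $s\ge t$. Queries carry no information about $u_s$ before its disclosure. By Lemma 4, $\Pr[\mathcal E]\le0.1$ for large $D$. Outside $\mathcal E$, the simulated and true runs coincide. By Lemma 6, success then requires all $T$ stages to end.

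Put $N_0=\lfloor mK_0/80\rfloor$. We claim that, given the history at its start, a stage ends within $N_0$ queries with probability at most $0.2$.

To see this, let the stage run for $N_0$ queries without ever restoring the gate. On a query to $(i,(\alpha,s))$, reveal whether $J_{ti}=\alpha$. If so, also reveal $\sigma_{ti}$ and call $i$ *found*. This information determines the simulated answer.

An unfound sample that has been queried fewer than $K_0/2$ times is found by its next query with probability at most $2/K_0$. At most $2N_0/K_0$ samples are queried $K_0/2$ times or more. The expected number found is thus at most $4N_0/K_0\le m/20$. With probability at least $0.9$, at most $m/2$ samples are found.

Given the revealed information, the signs of the unfound samples are independent and uniform. If $\|z-c_t\|\le1/4$, then at most $m/16$ indices have $\sigma_{ti}z_i\le0$. When at least $m/2$ samples are unfound, Hoeffding's inequality bounds the probability of this by $e^{-m/8}$ for each query. The stage therefore ends within $N_0$ queries with probability at most

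$$0.1+N_0e^{-m/8}\le0.2,$$

since $m$ exceeds a large multiple of $\log K$. This proves the claim.

If all stages end and $Q\le N_0T/2$, then at least $T/2$ stages end within $N_0$ queries. By Markov's inequality this has probability at most $0.4$. The success probability, averaged over the secrets, is at most $0.5$. Hence a successful algorithm needs $Q>N_0T/2=\Omega(K\min\{n,R^2\}S)$. ∎

## Appendix C: Proof of Theorem 2

Take $m=\lfloor cR^2\rfloor$ and $T=\lfloor cS/R\rfloor$, which are positive by (2). Since transformations can be repeated, it suffices to treat $K\le\sqrt m$.

### C.1 The Gadget

Let $\Lambda=K$. The variable $z$ has components $z_{ji}\in\mathbb R^D$, grouped into blocks $z_j=(z_{ji})_{i\in[m]}$. Draw independent uniform unit vectors $u_t$ and $e_{tji}$ in $\mathbb R^D$. Set

$$c_{tj}=\frac{(e_{tji})_i}{\sqrt m},\qquad\rho_{tj}=\|z_j-c_{tj}\|,\qquad\beta_{tj}=(1-p(\rho_{tj}))\prod_{l<j}p(\rho_{tl}).$$

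With $A'=4+41\|p'\|_\infty$, define $g_{ij}=0$ and

$$a_{tij}=-\sqrt m\,\chi_r(\langle e_{tji},z_{ji}\rangle)+41\beta_{tj}-A'\sum_lq(\rho_{tl}),\qquad G_t=p\Big(1-\frac1K\sum_lp(\rho_{tl})\Big).$$

The terms satisfy the following bounds.

- The first term $X_{ij}$ of $a_{tij}$ is $(CK\sqrt m,K)$-regular. By Cauchy–Schwarz, $[X]\le\|z\|$ and $[\partial_vX]\le\|v\|$.
- The function $\beta_{tj}$ is $(C,1)$-regular by Lemma 3.
- Both $\sum_lq(\rho_{tl})$ and $KG_t$ have values $O(K)$, gradient norms $O(\sqrt K)$ and Hessian norms $O(1)$.

Thus (G1) holds with $C_1$ independent of $r$. Since $K\le\sqrt m$, the function $a_{tij}-KG_th(d_t)$ is $(CK\sqrt m,K)$-regular. By Lemma 3, the regularity assumptions of Lemma 6 hold with $\mu=\sqrt m/K$. Our choice of $T$ is admissible because $\mu\Lambda=\sqrt m\le R$.

We prove (G2) in three steps, dropping the index $t$. Let $z$ be flat for (6), with $\|z\|<r$.

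*Step 1: no block is in transition.* Suppose that $\rho_l\in[\frac18,\frac14]$, and move $z_l$ toward $c_l$ at unit speed. The gate term has nonpositive slope. The total slope is at most $2+1+41\|p'\|_\infty-A'=-1$, a contradiction.

Hence $G$ and all $\beta_l$ are locally constant. If every $\rho_l<1/8$, then $G=1$ and we are done. Otherwise, let $j$ be the first block with $\rho:=\rho_j>1/4$. Put $x_{li}=\sqrt m\langle e_{li},z_{li}\rangle$. Up to a common term, the values of sample $i$ are $41-x_{ji}$ for transformation $j$, and $-x_{li}$ for $l\ne j$.

*Step 2: transformation $j$ wins on all but a controlled set of samples.* Consider the direction

$$v_{li}=\max\{-x_{li},0\}\,e_{li}/\sqrt m .$$

No $x_{li}$ decreases along it, and $\langle z_l-c_l,v_l\rangle\le0$ for every $l$. The quadratic term of (6) has slope $-\|v\|^2$, and all other terms have nonpositive slope. Therefore $\|v\|\le\delta$. It follows that at most a fraction $\delta^2$ of the samples have some $x_{li}\le-1$.

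Also $\frac1m\sum_ix_{ji}^2\le\|z_j\|^2\le(1+\rho)^2\le25\rho^2$. So at most a fraction $(\rho/8)^2$ have $x_{ji}\ge40$. Let $I$ be the union of these two sets. Then $\sqrt{|I|/m}\le\delta+\rho/8$, and $j$ is the unique winner outside $I$.

*Step 3: descent.* Move block $j$ in the direction $v=c_j-z_j$, which has norm $\rho$. The $q$-term has nonpositive slope, so the slope of (6) is at most

$$\langle z_j-c_j,v\rangle+\frac2{\sqrt m}\sum_{i\in I}\|v_i\|\le-\rho^2+2\rho\Big(\delta+\frac\rho8\Big)<-\delta\rho .$$

This contradicts flatness and proves (G2).

### C.2 Counting Passes

Let $Q$ bound the total number of passes, counting the output as one more forward pass. We again use a simulator with stages. In stage $t$ it discloses secrets as follows.

- A backward pass at $(i,j)$ discloses $e_{tji}$.
- Once at least $m/2$ vectors of block $j$ are disclosed, the block becomes *open* and its other stage-$t$ vectors are disclosed.
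- Once at least $K/2$ blocks are open, all secrets with index $t$ are disclosed, including $u_t$, and the stage ends.

The last two rules take effect after the current query is answered. Every completed stage uses at least $Km/4$ backward passes.

In stage $t$, the simulator answers using (5) with $p(d_s)$ and $q(d_s)$ replaced by zero for $s\ge t$. It also replaces $p(\rho_{tl})$ and $q(\rho_{tl})$ by zero for unopened blocks $l$, which makes $G_t=0$. An undisclosed vector thus affects the answers only through its inner product with the corresponding component of a query.

Let $\mathcal E$ be the event that $|\langle e,y\rangle|>\|y\|/2$ at some query, where $e$ is an undisclosed secret and $y$ is the corresponding component. For each secret, condition on all the others and on the algorithm's randomness, and apply Lemma 4 up to the time of disclosure. For large $D$,

$$\Pr[\mathcal E]\le T(Km+1)\cdot\frac{4Q}{D-Q}\le0.1 .$$

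Outside $\mathcal E$, every query in stage $t$ has $d_s^2\ge3/4$ for $s\ge t$. Every unopened block has

$$\rho_{tl}^2\ge\frac m2\cdot\frac3{4m}>\frac14 .$$

All the replaced terms therefore vanish near the query, and the simulated and true runs coincide.

With fewer than $TKm/4$ backward passes, $u_T$ is never disclosed. Outside $\mathcal E$ the output then has $d_T>1/2$, and by Lemma 6 it is not $\epsilon$-stationary. Hence $\mathsf B\ge TKm/4=\Omega(KRS)$ for $K\le\sqrt m$, which proves the theorem. ∎

## Appendix D: Proof of Theorem 3

### D.1 Proof of Lemma 1

Smoothness gives $|M_\theta(v)-\phi(\theta+v)|\le\kappa\|v\|^2/2$. Suppose that $\theta$ is not $\epsilon$-stationary, and let $\hat v=\hat\theta-\theta$. Then $\|\hat v\|>\epsilon/(2\kappa)$ and $\phi(\hat\theta)\le\phi(\theta)-\kappa\|\hat v\|^2$. Consequently $M_\theta(\hat v)\le\phi(\theta)-\kappa\|\hat v\|^2/2$, and by convexity

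$$M_\theta(r_0\hat v/\|\hat v\|)\le\phi(\theta)-\epsilon r_0/4 .$$

At every $\theta$, the minimum of the model is at most $M_\theta(0)=\phi(\theta)$. Let $\pi_t$ be the probability that $\theta_t$ is not $\epsilon$-stationary. By (3),

$$\mathbb E\phi(\theta_{t+1})-\mathbb E\phi(\theta_t)\le\epsilon r_0\Big(-\frac{\pi_t}4+\frac1{20}+\frac1{200}\Big).$$

Sum over $t$ and use $\Delta/(N\epsilon r_0)\le0.01$. This gives $\frac1N\sum_t\pi_t\le0.26$. ∎

### D.2 Proof of Lemma 2

Assume $\alpha=1$ and put $s=\lceil\log m\rceil$. Let $\Pi_k$ project onto the orthogonal complement of the first $k$ copies. Write $\Sigma_k=\Pi_k\Sigma\Pi_k$ and $Y_k=\operatorname{tr}\Sigma_k^{s+1}$. Let $\hat a$ be the normalization of $\Pi_ka_{k+1}$, or zero if that vector vanishes.

The matrix $\Sigma_{k+1}$ is the compression of $\Sigma_k$ to $\hat a^\perp$. Apply $(y^\top\Sigma_ky)^{s+1}\le y^\top\Sigma_k^{s+1}y$ to an orthonormal eigenbasis of this compression. This yields

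$$Y_{k+1}\le Y_k-\hat a^\top\Sigma_k^{s+1}\hat a\le Y_k-a_{k+1}^\top\Sigma_k^{s+1}a_{k+1}.$$

The conditional expectation of the subtracted term is $\operatorname{tr}\Sigma_k^{s+2}$. By Hölder's inequality and $\operatorname{tr}\Sigma_k\le1$, this is at least $Y_k^{1+1/s}$.

By Jensen's inequality, $y_k=\mathbb EY_k$ satisfies $y_{k+1}\le y_k-y_k^{1+1/s}$. While these numbers are positive, it follows that $y_{k+1}^{-1/s}\ge y_k^{-1/s}+1/s$. Hence $y_m\le(s/m)^s$, and

$$\mathbb E\|\Sigma_m\|\le(s/m)^{s/(s+1)}\le es/m .\qquad∎$$

### D.3 The Inner Solver

Fix $\theta$ and a subspace $V$. Run projected stochastic subgradient descent on $M_\theta$ over $\{v\in V:\|v\|\le r_0\}$.

At an iterate $v$, draw $i$ uniformly. Compute the $K$ numbers $\ell_{ij}(\theta)+\langle\nabla\ell_{ij}(\theta),v\rangle$ to accuracy $\zeta$ by difference quotients, and select the largest. By smoothness, any $\zeta>0$ is achievable with $2K$ forward passes. For the selected $j$, step along an estimate of $P_V\nabla\ell_{ij}(\theta)$ with bias at most $\zeta/r_0$ and second moment $O(L^2)$, where $P_V$ is the projection onto $V$.

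The conditional mean of this estimate satisfies the subgradient inequality on the ball up to $4\zeta$. By the standard analysis, the average of $N'$ iterates has expected error at most $CLr_0/\sqrt{N'}+4\zeta$. This is at most $\epsilon r_0/40$ for suitable $N'=O(R^2)$ and small $\zeta$.

### D.4 Proof of Part (a)

In Algorithm 1, difference quotients along an orthonormal basis of $V$ provide the required estimate with $\dim V$ forward passes. It remains to bound the error caused by restricting to $V$.

For $k<H$, we have $t_k-t_{k+1}\le2^k$, so $\|D^k_{ij}\|\le\kappa r_02^k\le2^k\epsilon$. Also $\|D^H_{ij}\|\le L\le2^H\epsilon$.

Let $\Sigma^k$ be the second moment of $D^k_{ij}$ for uniform $(i,j)$, and let $\Pi^k$ project onto $(V^k)^\perp$. Simultaneously for all $y\perp V$,

$$\frac1n\sum_i\max_j|\langle\nabla\ell_{ij}(\theta_t),y\rangle|\le\sum_k\sqrt{K\,y^\top\Sigma^ky}\le Z_t\|y\|,\qquad Z_t=\sum_k\sqrt{K\|\Pi^k\Sigma^k\Pi^k\|}.$$

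The array $D^k$ is determined before the pairs defining $V^k$ are drawn. For large $C'$, Lemma 2 therefore gives

$$\mathbb EZ_t\le C\epsilon\sum_{k=0}^H2^{-(H-k)/4}\sqrt{\frac{\log m_k}{C'\log(KR)}}\le\frac\epsilon{40}.$$

For every $v$ in the ball, $M_{\theta_t}(P_Vv)\le M_{\theta_t}(v)+r_0Z_t$. Together with Section D.3 this proves (3), and Lemma 1 shows that the algorithm is successful.

By (2), $N\ge2^H$. The number of backward passes is at most

$$\sum_k2m_k\lceil N/2^k\rceil\le CNK\log(KR)\sum_k2^{(k+H)/2}=O(KRS\log(KR)).$$

Finally, $\dim V\le\sum_km_k=O(KR^2\log(KR))$, and there are $O(R^2S)$ inner steps in total. This gives the stated forward budget.

### D.5 Proof of Part (b)

Let $V$ be the whole space, and put $b=\lceil(nK)^{1/3}\rceil=O(R)$. Every $b$ outer steps, compute and store all $nK$ gradients, denoted $\bar g_{ij}$. Between refreshes, $\|\nabla\ell_{ij}(\theta_t)-\bar g_{ij}\|\le b\epsilon$.

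In the inner solver, use the estimate

$$\bar g_{ij}+\frac\xi\pi\big(\nabla\ell_{ij}(\theta_t)-\bar g_{ij}\big),\qquad\xi\sim\operatorname{Bernoulli}(\pi),\qquad\pi=\min\{1,b^2/R^2\}.$$

It is unbiased, has second moment $O(L^2)$, and needs a backward pass only when $\xi=1$. Hence (3) holds.

The expected number of backward passes is $O(nK\lceil N/b\rceil+NR^2\pi)=O((nK)^{2/3}S)$. The number of forward passes is $O(KR^2S)$. Abort if the backward count exceeds twenty times the bound on its expectation. The total failure probability is at most $0.26+0.05<1/3$. ∎
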